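# SUBLINEAR ALGORITHMS AND A $\sqrt n$ LOWER BOUND FOR PROJECTING REPEATEDLY ON THE INTERSECTION OF $k$ HYPERPLANES AND $R^n_+$

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We study the exact computation of the iterates of the projected subgradient method on a polyhedron of $R^n$ defined by $k$ equations and by bounds on the variables. Each subgradient is a vector with $s$ nonzero entries plus a combination of $r-k$ fixed vectors, where $r$ is a constant. The iterates are stored implicitly, and any coordinate can be read. For arbitrary real data we give a deterministic algorithm with amortized time $O(s\log^2 n+n^{1-1/(2r)+\varepsilon})$ per step. If the equations and the fixed vectors have polynomially bounded integer coefficients, and a precomputed table of exponential size is allowed, then $s+\sqrt n$ operations per step suffice up to logarithmic factors, whatever the constant $r$. For every $r\ge3$ this is optimal: we prove unconditionally that $\Omega(\sqrt n)$ real arithmetic operations per step are necessary in the worst case, after any precomputation. With polynomial precomputation, the exponent is at least $1-1/\lceil r/2\rceil$ under the OuMv hypothesis.*

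Keywords: Projection of a vector, subgradient methods, amortized complexity, algebraic lower bounds.

## 1. INTRODUCTION

Let $X=\{x\in R^n \mid Ax=b,\ 0\le x\le u\}$ be nonempty, where $A$ has $k\geq 1$ rows and $u_j\in(0,+\infty]$, and let $P_X$ denote the Euclidean projection on $X$. Starting from $x^0\in X$, we wish to follow the sequence

$$x^t=P_X\big(x^{t-1}+C^T\eta^t+s^t\big),\qquad t=1,\dots,T. \tag{1}$$

The matrix $C$ is fixed and has $r-k\ge0$ rows. The vectors $\eta^t$ and $s^t$ arrive on line, and $s^t$ is given by its nonzero entries. Between steps the user may read coordinates of the iterate. We write $N$ for the total number of nonzero entries and reads. Throughout, $r$ is a constant and $\tilde O$ hides powers of $\log n$.

Maculan, Minoux and Plateau [14] compute one projection in time $O(n)$ when $k=1$ and $u=+\infty$. Linear bounds had also been obtained by Brucker [2] for one equation and a box, and by Megiddo and Tamir [17] for any fixed $k$. The use proposed in [14] is the solution of Lagrangean duals by subgradient methods. There the polyhedron never changes, and a subgradient is often a fixed right-hand side minus a sparse vector, as in (1). What matters in that application is the cost of a step within a long sequence, and this need not be linear.

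Without $C$, logarithmic time per nonzero entry is known for the simplex (Duchi *et al.* [8]) and, with one entry per step, for the simplex with upper bounds (Carra and Neglia [3]). In both cases all free coordinates move by the same amount. With general coefficients they do not, and every step may send $\Omega(n)$ coordinates to a bound and release $\Omega(n)$ others. We know of no published sublinear bound for an arbitrary fixed number of equations.

We prove the following results.

- For arbitrary real data, (1) can be followed exactly in time $O((n+N)\log^2n+Tn^{1-1/(2r)+\varepsilon})$ (theorem 1).
- If $A$ and $C$ have polynomially bounded integer entries and a table of exponential size may be precomputed, $\tilde O(n+N+T\sqrt n)$ operations suffice (theorem 2). The exponent does not depend on $r$.
- For every $r\ge3$ there are such integer instances that require $\Omega(T\sqrt n)$ real arithmetic operations for all $T\geq3\sqrt n$, whatever is precomputed (theorem 3). No hypothesis is used.
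- For $r\geq3$ and polynomial precomputation, the exponent is at least $1-1/\lceil r/2\rceil$ under the OuMv hypothesis of [11] (theorem 4).

Theorems 2 and 3 thus determine, up to logarithmic factors, the arithmetic complexity of a step on such integer data for every fixed $r\ge3$. The lower bounds hold for every $k$ between $1$ and $r$. They cover three equations with purely sparse subgradients, and also the very set of [14] when two fixed vectors are present.

Section 2 describes a common framework and the first algorithm. Section 3 gives the second algorithm, section 4 the lower bounds, and section 5 some open points.

## 2. DEFINITIONS AND RESULTS

### 2.1. Problem formulation

We work with exact real numbers, at unit cost per arithmetic operation or comparison. Let $V$ be the $r\times n$ matrix formed by the rows of $A$ followed by those of $C$. Denote the columns of $V$ by $v_j$ and those of $A$ by $a_j$.

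The iterate is represented as $x=z+V^TY$ with $Y\in R^r$. A step begins by adding $s^t$ to $z$. Let $L\subset R^r$ be the $k$-dimensional affine space of vectors whose last $r-k$ coordinates equal those of the current $Y$ plus $\eta^t$. For $Y\in L$ put

$$\xi_j(Y)=z_j+v_j\cdot Y,\qquad \pi_j(\xi)=\min\{\max\{\xi,0\},u_j\},\qquad \varphi(Y)=\sum_{j}a_j\,\pi_j(\xi_j(Y))-b .$$

The map $\varphi$ is the $k$-dimensional counterpart of the function studied in [14]. It is the gradient, with respect to the first $k$ coordinates, of a convex, continuously differentiable, piecewise quadratic function $F$ on $L$.

### 2.2. Properties of $\varphi$

PROPERTY 1: *The map $\varphi$ has a zero in $L$. At every such zero $Y^*$ we have $x^t_j=\pi_j(\xi_j(Y^*))$ for all $j$.*

*Proof:* Put $\bar x=x^{t-1}+C^T\eta^t+s^t$. The Karush-Kuhn-Tucker conditions say that $x=P_X(\bar x)$ if and only if $Ax=b$ and $x_j=\pi_j(\bar x_j+a_j\cdot\alpha)$ for some $\alpha\in R^k$. The vectors $\bar x+A^T\alpha$ are exactly the vectors $\xi(Y)$ with $Y\in L$. □

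To restore $x^t=z+V^TY^*$ we must therefore set

$$z_j:=\theta u_j-v_j\cdot Y^* \tag{2}$$

with $\theta=0$ if $\xi_j(Y^*)\le0$ and $\theta=1$ if $\xi_j(Y^*)\ge u_j$ (we take $0\cdot\infty=0$). The other $z_j$ do not change. All coordinates that reach the same kind of bound at the same step are thus described by one pair $(Y^*,\theta)$.

We next reduce the search for $Y^*$ to the evaluation of $\varphi$. An *evaluation scheme of cost $W\le n^{O(1)}$* is a procedure that has access to a point $Y\in L$ only through signs. In each of $O(\log n)$ rounds it submits a list of affine functions and is told their signs at $Y$. It runs in total time at most $W$, leaves the data unchanged, and returns either

(i) an affine map that agrees with $\varphi$ at all points of $L$ giving the same signs, or

(ii) an affine function, called a *cut*, that is nonnegative at all these points.

An affine function is *valid* if it is negative at every zero of $\varphi$. A scheme is *sound* if every cut that it can return is valid.

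PROPERTY 2: *Given a scheme of cost $W$, one can in time $\tilde O(W)$ either find a zero of $\varphi$ or report failure. Failure does not occur if the scheme is sound.*

This is a form of multidimensional parametric search [16, 18]. We give a proof because the zero need not be unique and our schemes need not be sound.

*Proof:* By induction on the dimension we define SEARCH$(L')$ for affine subspaces $L'\subset L$. It either finds a zero, which ends the whole computation, or returns an affine function that is constant and nonnegative on $L'$, and valid if the scheme is sound. For $L'=L$ the second outcome is failure. Such a function cannot be valid, by property 1.

SEARCH$(L')$ keeps a list $\Gamma$ of affine functions, initially empty, and the set
$$U=\{Y\in L'\mid \ell(Y)<0\ \text{ for all }\ell\in\Gamma\}.$$
If $U$ ever becomes empty, Motzkin's transposition theorem gives a nontrivial nonnegative combination of $\Gamma$ that is constant and nonnegative on $L'$. We return it.

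We run the scheme and answer it with signs that hold throughout $U$. Functions that are constant on $L'$ are answered at once. The others define hyperplanes of $L'$. In time linear in their number, $L'$ can be divided into $O(1)$ possibly unbounded simplices, the interior of each meeting at most half of these hyperplanes [5]. We call SEARCH on every hyperplane spanned by a facet of these simplices and add the results to $\Gamma$. The convex set $U$ now misses all these facets, so it lies inside one simplex, and half of the signs are known. After $O(\log n)$ repetitions the round is answered.

If the scheme returns a cut, we add it to $\Gamma$, which empties $U$. Otherwise we know $\varphi$ on $U$, and by continuity on its closure $\overline U$. On this polyhedron $F$ is quadratic and bounded below, so it has a minimizer $\beta$. There are multipliers $\lambda_\ell\ge0$ such that
$$\ell^*(Y)=\sum_{l\le k}\varphi_l(\beta)(Y_l-\beta_l)+\sum_{\ell\in\Gamma}\lambda_\ell\,\ell(Y)$$
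vanishes identically on $L'$. If $\varphi(\beta)=0$ we stop. If not, $F(Y^*)<F(\beta)$ at every zero $Y^*$, so the first sum is valid by convexity, and we return $\ell^*$.

The list $\Gamma$ has $O(\log^2n)$ members. In fixed dimension, the linear and quadratic programs on $\Gamma$ are therefore solved by enumeration in time $\tilde O(1)$. Each call makes $O(\log^2n)$ recursive calls and does $\tilde O(W)$ other work, and the recursion has depth $k$. □

### 2.3. The framework

The coordinates are partitioned into *classes*. The members of a *tied* class satisfy (2) for a common pair $(Y^*,\theta)$, and only this pair is stored. The members of a *free* class have their $z_j$ stored individually. Time is divided into epochs of at most $B$ steps.

**ALGORITHM ITERPROJECT**

At the start of an epoch: $z:=x$; $Y:=0$; all coordinates form one free class.

*for each* step $(\eta^t,s^t)$ *do*

1. *for each* $j$ with $s^t_j\ne0$ *do* compute $z_j$, remove $j$ from its class, and set $z_j:=z_j+s^t_j$ *endfor*; these coordinates form a new free class;
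2. *while* two free classes have nominal sizes in the same interval $[2^i,2^{i+1})$ *do* replace them by their union *endwhile*;
3. find a zero $Y^*$ of $\varphi$;
4. move the coordinates with $\xi_j(Y^*)\le0$ to a new tied class $(Y^*,0)$, and those with $\xi_j(Y^*)\ge u_j$ to a new tied class $(Y^*,1)$; $Y:=Y^*$;
5. *if* the epoch has had $B$ steps or at least $n$ nonzero entries *then* compute all of $x$ and start a new epoch *endif*

*endfor*

The *nominal size* of a free class is its initial number of members or, for a union, the sum of the two nominal sizes. Line 2 is the logarithmic method of [1]. The algorithm is correct by property 1 and (2). It remains correct if a coordinate with $\xi_j(Y^*)\in\{0,u_j\}$ is left in its class.

PROPERTY 3: *There are at most $1+T/B+N/n$ epochs. At any time there are at most $2B$ tied classes and $O(\log n)$ free classes. Within an epoch, coordinates enter a free class at the start or in line 1 at most $3n$ times, and the free classes created have total size $O(n\log n)$.*

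*Proof:* Every completed epoch has $B$ steps or at least $n$ nonzero entries, and no epoch has $2n$ nonzero entries. Nominal sizes thus sum to at most $3n$. After line 2 they lie in distinct dyadic intervals, and each union passes to a higher interval. □

### 2.4. A sublinear algorithm

We use Matoušek's partition trees [15] in the following form. Given $\nu$ vectors of $R^{D+1}$ and $\varepsilon>0$, one can build in time $O(\nu\log 2\nu)$ a tree of bounded degree and logarithmic depth with the vectors at its leaves. Each node carries $O(1)$ generators of a cone containing the vectors below it, and a leaf carries its own vector. A linear form is *undecided* at a node if it is positive on one generator and negative on another. For any form, the descent from the root that continues only below undecided nodes visits $O(\nu^{1-1/D+\varepsilon})$ nodes.

This is the usual statement for points of $R^D$, applied on each facet of the cube $[-1,1]^{D+1}$ after scaling. Such trees are often combined with periodic rebuilding, for instance in [4].

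THEOREM 1: *For arbitrary real data and any $\varepsilon>0$, ITERPROJECT can be implemented deterministically in total time $O((n+N)\log^2n+Tn^{1-1/(2r)+\varepsilon})$, precomputation included.*

*Proof:* Coordinates with $u_j=+\infty$ are kept in separate trees. There $u_j$ is stored as $0$ and the test against $u_j$ is omitted.

Each free class receives a partition tree on its vectors $(v_j,u_j,z_j)$, so that $D=r+1$. For the tied classes we build once a single tree on all the vectors $(v_j,u_j)$, so that $D=r$. A tied class is stored as a copy of the subtree formed by the paths from the root to its members.

Every node of a class holds the number of members below it and their sums $\sum a_jv_j^T$ and $\sum u_ja_j$. In a free class it also holds $\sum z_ja_j$. Inserting a coordinate in a tied class or deleting one from any class takes time $O(\log n)$. So does a read, since the class of $j$ is found by climbing from its leaf.

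*Line 3.* Within a class, $\xi_j(Y)$ and $\xi_j(Y)-u_j$ are linear forms in the vector of $j$, with coefficients affine in $Y$. We descend in all the classes simultaneously, one level per round, and stop where both forms are decided. The members below such a node all satisfy $\xi_j\le0$, or all satisfy $0\le\xi_j\le u_j$, or all satisfy $\xi_j\ge u_j$. Their contribution to $\varphi$ is an affine map given by the stored sums. This is an evaluation scheme without cuts, of cost
$$W=O\big(Bn^{1-1/r+\varepsilon}+n^{1-1/(r+1)+\varepsilon}\log n\big).$$
Property 2 yields $Y^*$ in time $\tilde O(W)$.

*Line 4.* We repeat the descent at $Y^*$. Members of free classes are moved one at a time, which costs $O(n\log n)$ per epoch. Each tied class is split into a lower, a middle and an upper part. To do so we make three copies of the undecided nodes and hang each decided subtree under the appropriate copy. This costs $O(W)$ in all.

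The lower parts are then united, and so are the upper parts. To unite two subtrees we descend in both, fusing corresponding nodes and stopping wherever only one of them is present. Each fusion takes constant time and destroys a node, so it is paid for by the creation of that node.

By property 3 the remaining work is $O(n\log^2n)$ per epoch. Take $B=\lceil n^{1/(2r)}\rceil$, note that $r+1\le2r$, and rename $\varepsilon$. □

## 3. AN ALGORITHM WITH EXPONENT 1/2 FOR EVERY $r$

In this section the entries of $V$ are integers bounded by $n^{O(1)}$. The vectors $b$, $u$, $x^0$ and the inputs remain arbitrary reals. The algorithm may use a finite table that depends only on $V$ and $u$, and following a pointer in the table costs one unit. In other words, we bound the depth of an algebraic computation tree.

Two difficulties have to be overcome. The signs of $n$ functions must be found with about $\sqrt n$ operations. Moreover, a sum $\sum z_ja_j$ over many free coordinates depends on the inputs and cannot be tabulated, so the search must avoid the points where such a sum would be needed.

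The first difficulty is handled by the elimination method of Dobkin and Lipton [7] together with a theorem of Kane, Lovett and Moran [12].

PROPERTY 4: *Consider $\nu\le2n$ forms $c_i+\bar v_i\cdot y$ in the variables $c\in R^\nu$ and $y\in R^r$, where each $\bar v_i$ is a column of $V$. There is a set $H_0$ of $n^{O(1)}$ linear forms in $c$, each with $O(1)$ nonzero coefficients that are integers bounded by $n^{O(1)}$, with the following property. Once the signs of $H_0$ at $c$ are known, a decision tree of depth $O(\log n)$ finds the signs of all the given forms. Each of its tests is a linear form in $(c,y)$ with $O(1)$ nonzero coefficients.*

*Proof:* Let $H_r$ be the given set. For $l=r,\dots,1$, let $H_{l-1}$ consist of the forms of $H_l$ that do not involve $y_l$, together with all the forms $a'f-af'$, where $f,f'\in H_l$ have nonzero coefficients $a,a'$ on $y_l$. Since $r$ is constant, the stated bounds hold for every $H_l$.

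The signs of $H_{l-1}$ determine the order of the roots, in the variable $y_l$, of the forms of $H_l$ that involve $y_l$. A binary search among these roots gives all the signs of $H_l$. We do this for $l=1,\dots,r$. □

We call the result a *location tree*. The theorem of [12] that we need is the following. If $H\subset Z^\nu$ is finite and its entries are at most $\omega$ in absolute value, then a decision tree of depth $\nu\,(\log(2\nu\omega|H|))^{O(1)}$ finds the signs of all the numbers $h\cdot c$, $h\in H$, for any $c\in R^\nu$. Its tests are signs of $h\cdot c$ and $(h\pm h')\cdot c$ with $h,h'\in H$. For $H=H_0$ each test takes $O(1)$ operations. Hence **the signs of $H_0$ are found with $\tilde O(\nu)$ operations.**

THEOREM 2: *If the entries of $A$ and $C$ are integers bounded by $n^{O(1)}$, then ITERPROJECT can be implemented deterministically with $\tilde O(n+N+T\sqrt n)$ operations, using a precomputed table of size $2^{\tilde O(n)}$.*

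*Proof:* Take $B=\lceil\sqrt n\rceil$.

*Location trees.* When a free class is created, we apply property 4 with $y=Y$. The offsets $c_i$ are the numbers $z_j$ and, for finite $u_j$, the numbers $z_j-u_j$. We find the signs of $H_0$ as above. The class keeps a copy of these offsets even when members leave it. By property 3 this costs $\tilde O(n)$ per epoch.

For a tied class $(Y',\theta)$ we take $y=Y-Y'$, with offsets $\theta u_j$ and $(\theta-1)u_j$ whenever they are finite. These offsets are constants, so the signs of $H_0$ are known in advance.

Running the location trees of all the classes side by side takes $O(\log n)$ rounds and $\tilde O(B)$ operations. It determines the position of every $\xi_j(Y)$ relative to $0$ and $u_j$.

*The table.* The *history* of an epoch consists of the supports of the vectors $s^t$, the outcomes of the tests made when free classes are created, and the outcomes of the location trees at the successive points $Y^*$. It has $\tilde O(n+B^2)=\tilde O(n)$ bits, and it determines the class of every coordinate.

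The table is the tree of all histories, and the algorithm keeps a pointer to the current one. Each node lists the class of every coordinate. Attached to it is the tree of all possible outcomes of one more run of the location trees. A read thus costs $O(1)$, and moving coordinates between tied classes costs nothing beyond advancing the pointer. We also maintain $\sum z_ja_j$ and $\sum a_jv_j^T$ over all free coordinates, at a cost of $O(n)$ per epoch.

*Evaluation.* Suppose the location trees have been run at $Y$. A tied class $(Y',\theta)$ contributes to $\varphi$ a map $Q(Y-Y')+p$. The matrix $Q$ and the vector $p$ depend only on the history and the outcomes, so they are read from the table. The table also lists
$$Z(Y)=\{j\ \text{free}\mid \xi_j(Y)\notin(0,u_j)\}.$$
The contribution of the free coordinates is obtained from the maintained sums by correcting the terms of $Z(Y)$. An affine map as in (i) is therefore found with $\tilde O(B)+O(|Z(Y)|)$ operations.

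*Avoiding large sets $Z(Y)$.* We use a sampling argument in the manner of [6]. Fix a history, and let $\mathcal Z$ be the family of the sets $Z(Y)$ listed under it. They depend only on the outcomes of the $O(\log n)$ location trees of the free classes, so $|\mathcal Z|\le2^{O(\log^2n)}$.

For a suitable constant $\kappa$ and every power of two $M\le2n$, there are $\lceil\kappa\log^2n\rceil$ sets $R$ of free coordinates such that

(a) every $R$ meets every $Z\in\mathcal Z$ with $|Z|\ge\kappa M\log^2n$;

(b) every $Z\in\mathcal Z$ with $|Z|\le M$ is disjoint from some $R$.

Indeed, put each free coordinate in each $R$ independently with probability $1/(2M)$. A given $R$ misses a set as in (a) with probability at most $e^{-(\kappa/2)\log^2n}$. It misses a set as in (b) with probability at least $1/2$. A union bound proves the claim. We include these sets in the table, together with an element of $R\cap Z$ whenever there is one.

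Each $R$ defines a scheme. Run the location trees. If some $j\in R$ belongs to $Z(Y)$, return the cut $-\xi_j$ or $\xi_j-u_j$, whichever is nonnegative at $Y$. Otherwise return the affine map computed above. By (a) this scheme has cost $\tilde O(B+M)$.

Let $Z^*$ be the set of free $j$ with $x^t_j\in\{0,u_j\}$. By property 1, $Z(Y^*)=Z^*$ at every zero $Y^*$. Hence $Z^*\in\mathcal Z$, and the scheme is sound whenever $R\cap Z^*=\emptyset$.

In line 3 we apply property 2 for $M=1,2,4,\dots$, trying every $R$, until a zero is found. By (b) this happens at the latest when $M$ first reaches or exceeds $|Z^*|$. The cost is $\tilde O(B+|Z^*|)$.

In line 4 all of $Z^*$ becomes tied. The sizes $|Z^*|$ therefore sum to at most $3n$ over an epoch. An epoch costs $\tilde O(n+B^2)=\tilde O(n)$ apart from reads, and property 3 gives the result. □

## 4. LOWER BOUNDS

### 4.1. A family of instances

Let $1\le k\le r$ and $q\ge2$ satisfy $2q-1\le r$. Write $[m]=\{1,\dots,m\}$, and take a nonempty set $I\subset[m]^q$ with positive integer weights $w_i$, $i\in I$. All upper bounds are $+\infty$.

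For each $i=(i_1,\dots,i_q)\in I$ there is a *data coordinate* with column $v_i=w_ip_i$, where
$$p_i=(1,\ i_1,\dots,i_q,\ i_2^2-i_1^2,\dots,i_{q-1}^2-i_1^2,\ 0,\dots,0)\in Z^r .$$
For $l=1,\dots,k$ there is a *control coordinate* $x_l$ with column $Ke_l$. We put $b_l=K\beta$, where $K$ and $\beta$ are positive integers chosen below. Initially the data coordinates equal $0$ and the control coordinates equal $\beta$. Zero columns may be added to reach any larger $n$.

The vectors $s^t$ will be supported on the control coordinates. A *phase* consists of $S=qm+1$ steps starting from $x^0$. Let $\sigma^t\in R^r$ be the cumulated input since the start of the phase: its first $k$ entries come from the $s^\tau$ and the others from the $\eta^\tau$.

Given any $Y^1,\dots,Y^S\in R^r$, put $Y^0=0$ and $h_t(i)=-p_i\cdot Y^t$, and define

$$x_i^t=w_i\Big(\max_{0\le\tau\le t}h_\tau(i)-h_t(i)\Big),\qquad G^t=\sum_{i\in I}v_ix_i^t,\qquad x_l^t=\beta-G_l^t/K, \tag{3}$$

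$$\sigma_l^t=-KY_l^t-G_l^t/K\quad(l\le k),\qquad \sigma_l^t=Y_l^t\quad(l>k). \tag{4}$$

PROPERTY 5: *If all the $x^t_l$ are positive, then the inputs (4) produce the iterates (3).*

*Proof:* The first formula of (3) solves Lindley's recursion [13], $x_i^t=\max\{x_i^{t-1}+v_i\cdot(Y^t-Y^{t-1}),0\}$. Moreover
$$x_l^t=\beta+\sigma_l^t+KY_l^t \tag{5}$$
and $Ax^t=b$. These are the optimality conditions of property 1. □

Given $U_1,\dots,U_{q-1}\subset[m]$, let $\mu=2m^2+3$. We define a *reference sequence* $\hat Y$ by listing its functions $h_t$ in order:

- for $l=1,\dots,q-1$ and $a=1,\dots,m$, the function $2i_1^2-2(i_l-a)^2+1+[a\notin U_l]$;
- for $c=0,\dots,m-1$, the function $\mu(2c+1-2i_q)$;
- finally, the constant $2m\mu$.

Here a bracketed condition equals $1$ if it holds and $0$ otherwise. Each function is a linear form in $p_i$ with integer coefficients bounded by $m^{O(1)}$.

After the first group, the maximum in (3) equals
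$$E(i)=2i_1^2+1+[\,i_l\notin U_l\text{ for some }l<q\,]<\mu .$$
Write $t(c)=(q-1)m+1+c$ for $0\le c\le m$. If $i_q\le c$, then $h_{t(c)}(i)$ exceeds all earlier values by at least $1$, so $x_i^{t(c)}=0$. If $i_q>c$, the functions of the second group seen so far are at most $-\mu$ at $i$, and the maximum is still $E(i)$. Hence

$$G_1^{t(c)}=\sum_{i\in I,\ i_q>c}w_i^2\big(E(i)-h_{t(c)}(i)\big). \tag{6}$$

At the last step all data coordinates vanish, so **the phase ends at $x^0$**. This remains true for all $Y$ close enough to $\hat Y$.

Let $\|\cdot\|$ denote the largest absolute value of an entry of a sequence of vectors, and put $\Lambda=2\sum_i\|v_i\|_1^2$. By (3),
$$G(0)=0,\qquad \|G(Y)-G(Y')\|\le\Lambda\|Y-Y'\|. \tag{7}$$
Let $\rho=m^{O(1)}$ be an integer that bounds $\|\hat Y\|$ for all choices of the sets $U_l$. We take $\beta=\Lambda(\rho+2)$. Property 5 then applies whenever $\|Y-\hat Y\|\le1$.

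### 4.2. An unconditional bound

We now allow any algorithm that handles the real inputs by $+,-,\times,\div$ and comparisons and always answers reads exactly. The choice of the next operation and of its constants may depend arbitrarily on the instance, on the indices supplied by the user, on earlier comparisons and on random bits. This covers the algorithms of theorems 1 and 2.

The proof counts parameters, as in the classical bounds for computations with preconditioning [20]. Lower bounds for other dynamic algebraic problems appear in [9]. We use a theorem of Rónyai, Babai and Ganapathy [19]: $M$ polynomials of degree at most $\delta$ in $\nu$ variables have at most $\binom{M\delta+\nu}{\nu}\le(M\delta+1)^\nu$ patterns of zeros.

THEOREM 3: *Let $1\le k\le r$ and $r\ge3$. For all large $n$ there is an instance with $u=+\infty$ and nonnegative integer data bounded by $n^{O(1)}$ that has the following property. For every $T\ge3\sqrt n$ there is a distribution on sequences of $T$ steps, each with at most $k$ nonzero entries and $k$ reads, on which every algorithm performs $\Omega(T\sqrt n)$ operations with probability one.*

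*Proof:* Take $q=2$, $m=\lfloor\sqrt{n-k}\rfloor$, $I=[m]^2$, $U_1=[m]$ and $K=1$. The weights $w_{aj}\in[m]$ will be chosen by counting. The control coordinates are read after every step.

*The map computed in a phase.* The map $Y\mapsto\sigma$ given by (4) is piecewise affine. It is therefore affine on some small open ball of $R^{rS}$, as close to $\hat Y$ as we wish. It is injective on this ball, because $\sigma$ determines the iterates and hence $Y$, by (4) and (5). Its image is thus an open set $O_w$, on which $Y$ is an affine function of $\sigma$ with an invertible Jacobian matrix $J_w$.

Let $j>c$. At time $t(c)$, the maximum in (3) for the coordinate $(a,j)$ is attained only at $\tau=a$, both at $\hat Y$ and nearby. Consequently
$$\frac{\partial\sigma_1^{t(c)}}{\partial Y_1^a}=\sum_{j>c}w_{aj}^2\qquad(a\in[m],\ 0\le c\le m).$$
Each $w_{aj}^2$ is therefore the difference of two entries of $J_w^{-1}$, in positions that do not depend on $w$.

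*Easy weights.* Fix $N_0\le m^2$. Call $w$ *easy* if some algorithm, with some memory contents and some random bits, completes the phase in at most $N_0$ operations on a subset of $O_w$ of positive measure.

In that case one computation path is followed on a set of positive measure. Add to this path the $O(m)$ operations that form the inputs from $\sigma$ and recover $Y$ from the reads. We obtain a straight-line program with $N_1=N_0+O(m)$ gates, after padding. Its outputs are rational functions that agree with the affine map $\sigma\mapsto Y$ on a set of positive measure, and hence identically.

Differentiate the program at a point of that set. The differential of each gate is a linear combination of those of its two operands, and constants, including the old memory contents, have differential zero. Let $\lambda\in R^{2N_1}$ collect the coefficients of these combinations. The entries of $J_w$ are then polynomials in $\lambda$ of degree at most $N_1$, and these polynomials depend only on the wiring of the program. By Cramer's rule,
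$$w_{aj}^2=P_{aj}(\lambda)/P_0(\lambda),\qquad P_0(\lambda)\ne0,$$
where $P_0$ and the $P_{aj}$ have degree at most $rSN_1$ and depend only on the wiring.

*Counting.* There are at most $(N_1+rS+1)^{2N_1+rS}$ wirings. For a given wiring, $w$ is determined by the pattern of zeros at $\lambda$ of the $m^3$ polynomials $P_{aj}-\omega^2P_0$, with $a,j,\omega\in[m]$. There are at most $(m^3rSN_1+1)^{2N_1}$ such patterns.

The number of easy $w$ is therefore at most $m^{c_1(N_0+m)}$, where $c_1\ge1$ depends only on $r$. For $N_0=\lfloor m^2/(2c_1)\rfloor$ and large $m$, this is less than the number $m^{m^2}$ of all choices of $w$.

Fix a $w$ that is not easy, and draw the inputs of successive phases independently and uniformly from $O_w$. Every phase starts at $x^0$. Conditionally on the past and on the random bits, it costs more than $N_0$ operations with probability one. The total is at least $\lfloor T/(2m+1)\rfloor N_0=\Omega(T\sqrt n)$. □

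### 4.3. Polynomial precomputation

In the OuMv$_q$ problem, a set $I\subset[m]^q$ is given. Queries $(U_1,\dots,U_q)$ then arrive on line, each asking whether $I$ meets $U_1\times\dots\times U_q$. The hypothesis of Jin and Xu [11], which extends that of [10] for $q=2$, is that no algorithm with polynomial precomputation answers polynomially many queries in amortized time $O(m^{q-\varepsilon})$ with $\varepsilon>0$. We understand it in the same machine model as the projection algorithm under consideration.

THEOREM 4: *Let $1\le k\le r$, $r\ge3$ and $q=\lceil r/2\rceil$. Under the OuMv$_q$ hypothesis, no algorithm follows (1) in time $n^{O(1)}+O((T+N)\,n^{1-1/q-\varepsilon})$ with $\varepsilon>0$. This holds for $u=+\infty$ and polynomially bounded integer data and inputs, even if reads may have an additive error $n^{-c_2}$ for a suitable constant $c_2$.*

*Proof:* Use the instance of section 4.1 with all $w_i=1$, with $n=m^q+k$ and with $K=4\Lambda\rho$. To answer a query, run one phase with the inputs $\sigma_l^t=-K\hat Y_l^t$ for $l\le k$ and $\sigma_l^t=\hat Y_l^t$ for $l>k$.

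For these inputs, the equations (4) can be solved successively for $Y^1,Y^2,\dots$ Indeed, $(KY_l^t+G_l^t/K)_{l\le k}$ is the gradient of a strongly convex function of $(Y^t_l)_{l\le k}$. The solution satisfies $Y_l^t-\hat Y_l^t=-G_l^t/K^2$ for $l\le k$, and $Y^t_l=\hat Y^t_l$ otherwise. By (7),
$$\|Y-\hat Y\|\le\Lambda\big(\rho+\|Y-\hat Y\|\big)/K^2 .$$
It follows that $\|Y-\hat Y\|\le2\Lambda\rho/K^2\le1/(8\Lambda)$. Hence property 5 applies. Each $h_t(i)$ differs from its reference value by at most $1/16$, so the phase ends exactly at $x^0$. Also $\|G(Y)-G(\hat Y)\|\le1/8$.

Reading the first control coordinate within $1/(4K)$ thus reveals the integers (6) for the reference sequence. Subtract from them the sums of $2i_1^2+1-h_{t(c)}(i)$ over $i_q>c$, which do not depend on the query and are precomputed. Then take differences in $c$. For each $c\in[m]$ we obtain the number of $i\in I$ with $i_q=c$ and $i_l\notin U_l$ for some $l<q$.

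The answer to the query is positive exactly when, for some $c\in U_q$, this number is less than the number of all $i\in I$ with $i_q=c$. A query uses $O(m)$ steps, nonzero entries and reads. Its amortized time would therefore be $O(m\cdot n^{1-1/q-\varepsilon})+\tilde O(m)=O(m^{q-q\varepsilon})+\tilde O(m)$, contrary to the hypothesis. □

## 5. CONCLUSIONS

Linear time is optimal for one projection, but not for the projections inside a subgradient method of the form (1). For every fixed number of equations and of fixed vectors, an exact step takes sublinear amortized time beyond the handling of its nonzero entries.

For $r\ge3$ and polynomially bounded integer matrices, the worst-case arithmetic complexity of a step with $s$ nonzero entries is $s+\sqrt n$, up to logarithmic factors. The algorithm that attains this bound is not practical, since its table is exponential. Theorem 4 shows that for $r\ge5$ it cannot be replaced by one with polynomial precomputation unless the OuMv hypothesis fails.

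Two questions remain open. With polynomial precomputation, we place the best exponent only between $1-1/\lceil r/2\rceil$ (conditionally) and $1-1/(2r)$. We also do not know whether theorem 2 holds for arbitrary real matrices; integrality is used only in the appeal to [12].
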